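\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}

\title{\textbf{Which Paths Can the Best Sampling Temperature Follow?}\\
Necessary and Sufficient Conditions for Pass@$k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In experiments, the temperature $t_k$ that maximizes pass@$k$ tends to rise
with $k$. Jeong gave a sufficient condition for this. He also showed that two
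task strata with affine responses always make $t_k$ monotone, in one direction
or the other. We study the inverse problem: which sequences $(t_k)$ can a task
population produce?

A sequence is the path of a Lipschitz-regular, single-peaked population if and
only if, for almost every temperature, the budgets at which the sequence
crosses it have a finite sum of reciprocals. The optima on a set $\Lambda$ of
budgets can be prescribed arbitrarily if and only if
$\sum_{k\in\Lambda}1/k<\infty$. Both statements remain true when every task is
monotone in temperature, and when every task is a finite softmax model.

Affine responses have a different threshold, which we also determine. Any
$n\ge2$ budgets above one can be assigned arbitrary optima with $n$ strata,
and fewer strata do not suffice. For infinite sets, the exact criterion is a
bound on clustering that is strictly stronger than summability of reciprocals.
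It is the same for differentiable concave responses. Finally, over a wide range
of margins $\varepsilon$, two temperatures can trade places by $\varepsilon$ at
most $(2/\pi^2+o(1))\log K\log(1/\varepsilon)$ times up to budget $K$, and the
constant is sharp.
\end{abstract}

\section{Introduction}

A language model that is allowed many attempts is usually sampled hotter than
one that is allowed a single attempt \cite{chen}. Jeong \cite{jeong} proved that
the best temperature $t_k$ is nondecreasing in the budget $k$ under two
hypotheses: harder tasks gain proportionally more from heating, and each
aggregate curve has one peak. He also solved a model with two strata whose
success probabilities are affine in temperature. There $t_k$ may rise or fall,
but it never turns around, and it converges.

Later work supplies other explanations for the rising pattern
\cite{papagiannis,orly}. In particular, Orly, Shem-Ur and Oz \cite{orly} argue
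that each budget is governed by tasks of matching hardness. This suggests that
distant budgets can prefer unrelated temperatures. Yet all budgets read moments
of the same success distribution, so they cannot be entirely independent. We
ask where the boundary lies:
\begin{quote}
Which sequences of best temperatures can occur, and on which sets of budgets
can the best temperature be chosen at will?
\end{quote}
Our results are the following.
\begin{enumerate}
\item We characterize entire paths $(t_k)_{k\ge1}$ by their level crossings
(Theorem~\ref{thm:path}), and we characterize the freely prescribable sets of
budgets (Theorem~\ref{thm:muntz}).
\item We find the exact criterion for free prescription in Jeong's affine
model with arbitrarily many strata (Theorem~\ref{thm:affine}). This is the main
result. Two sets with equally many budgets in every dyadic range can fall on
opposite sides of the criterion.
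\item We show that every positive continuous family of success densities is
produced exactly by finite softmax tasks (Theorem~\ref{thm:softmax}).
\item We give the sharp asymptotic number of reversals that exceed a given
margin (Theorem~\ref{thm:margin}).
\end{enumerate}

The analytic ingredients are old. They are Blaschke products as used in the
M\"untz--Sz\'asz theorem \cite{rudin}, interpolation by entire functions of
non-quasianalytic growth \cite{kd,berndtsson}, and infinite convolutions
\cite{hormander}. Reading temperature derivatives as signed moments is Jeong's
idea. The new difficulty is that an affine response supplies curvature as well
as slope, and the two cannot be chosen separately.

\section{Population pass@k}

Fix an interval $I=[\underline t,\overline t]\subset(0,\infty)$ of length
$|I|>0$. A \emph{population} is a random task $X$ with one-sample success
probabilities $p_t(X)\in(0,1)$ for $t\in I$. Put $q_t=1-p_t$. With independent
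attempts and an exact verifier, the failure rate and pass@$k$ are
\[
F_k(t)=\E[q_t^k],\qquad A_k(t)=1-F_k(t).
\]
The statement $t_k=\tau$ always means that $\tau$ is the \emph{unique} maximizer
of $A_k$ on $I$.

A population is \emph{monotone} if each response $t\mapsto p_t(X)$ is monotone,
in a direction that may depend on $X$. It is \emph{affine} if each response is
affine, and \emph{concave} if each response is concave and differentiable. It
has $r$ \emph{strata} if $X$ takes at most $r$ values.

A population is \emph{regular} if, for some $L$,
\begin{equation}\label{eq:regular}
|\E\phi(q_s)-\E\phi(q_t)|\le L|s-t|
\qquad\text{for all $s,t\in I$ and all $1$-Lipschitz }\phi .
\end{equation}
This holds whenever the responses have an integrable Lipschitz constant. It
makes each $A_k$ Lipschitz. Multiplying by a unimodular constant and taking real
parts extends \eqref{eq:regular} to complex $\phi$.

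\begin{definition}[Single-peaked path]\label{def:path}
A regular population has \emph{path} $(\tau_k)_{k\ge1}$ if, for every $k$,
$(\tau_k-t)A_k'(t)>0$ for almost every $t\in I$. In that case $t_k=\tau_k$ for
all $k$.
\end{definition}

This is the almost-everywhere form of the single-peakedness assumed in
\cite{jeong}.

\subsection{Background: zeros in a half-plane}

The expression $F_z(t)=\E[q_t^z]$ is bounded and holomorphic for $\Re z>0$. We
use three standard facts about such functions. They are the half-plane forms of
results in \cite[Chapters 12 and 15]{rudin}.

\begin{lemma}[Blaschke]\label{lem:blaschke}
Let $g\not\equiv0$ be holomorphic on $\Re z>c$, with $|g|\le M$.
\begin{enumerate}
\item[(a)] If $g$ vanishes at distinct positive points $x_i\to\infty$, then
$\sum_i1/x_i<\infty$.
\item[(b)] If $c=0$ and $g$ vanishes at distinct $x_1,\dots,x_n>0$, then
$|g(x)|\le M\prod_i|x-x_i|/(x+x_i)$ for all $x>0$.
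\item[(c)] Put $\beta_x(z)=(x-z)/(x+z+4)$. If $x_i>0$ and
$\sum_i1/x_i<\infty$, then $\prod_i\beta_{x_i}$ converges on $\Re z>-2$ to a
holomorphic function of modulus at most one, whose only zeros are the $x_i$.
\end{enumerate}
\end{lemma}

\section{A realization theorem for temperature paths}

We first convert analytic functions of the budget into populations.

\begin{proposition}[Prescribing the curves]\label{prop:curves}
For $t\in I$, let $B_t$ be holomorphic on $\Re z>-2$, real on the real axis, and
of modulus at most one. Assume that $B_t(z)$ is jointly measurable. Then some
regular monotone population satisfies
\begin{equation}\label{eq:curves}
F_k(t)=\frac1{k+1}+\frac{k}{|I|(k+3)^3}\int_{\underline t}^tB_s(k)\dd s
\qquad(k\ge1,\ t\in I).
\end{equation}
In this population $q_t$ has a positive density $\rho_t(q)$ that is continuous
on $I\times(0,1)$.
\end{proposition}

\begin{proof}
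Set $G_s(z)=zB_s(z)/(z+3)^3$ and
\[
h_s(q)=\frac1{2\pi}\int_\R q^{-iy}\,G_s(-1+iy)\dd y,\qquad0<q<1.
\]
Since $|G_s(-1+iy)|\le1/(4+y^2)$, the function $h_s$ is continuous and
$|h_s|\le1/4$. It is real by conjugate symmetry. For $k\ge0$, Fubini's theorem
and Cauchy's formula give
\[
\int_0^1q^kh_s(q)\dd q
=\frac1{2\pi i}\int_{-1-i\infty}^{-1+i\infty}\frac{G_s(z)}{k-z}\dd z=G_s(k).
\]
The contour can be closed to the right because $G_s(z)=O(|z|^{-2})$. In
particular $\int_0^1h_s=0$. Hence
\[
\rho_t(q)=1+\frac1{|I|}\int_{\underline t}^th_s(q)\dd s\ \ge\ \frac34
\]
is a jointly continuous probability density with moments \eqref{eq:curves}. Any
population with these densities is regular, since
$|\rho_t-\rho_s|\le|t-s|/(4|I|)$.

To make the tasks monotone, let $t_0$ be the midpoint of $I$ and put
\[
R_t^\pm(q)=\int_0^q\rho_t(u)\dd u\ \pm\ \frac{t-t_0}{2|I|}\,q(1-q).
\]
These are distribution functions on $(0,1)$ with densities at least $1/2$. For
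$s<t$,
\[
\Bigl|\int_0^q(\rho_t-\rho_s)\Bigr|
\le\frac{t-s}{4|I|}\min(q,1-q)\le\frac{t-s}{2|I|}\,q(1-q).
\]
Thus $R^+_t$ is nondecreasing in $t$ and $R_t^-$ is nonincreasing in $t$. Let a
task consist of a fair sign and an independent uniform $v\in(0,1)$, and set
$q_t=(R_t^\pm)^{-1}(v)$. Each response is monotone, and $q_t$ has density
$\rho_t$.
\end{proof}

For a sequence $(\tau_k)$ in $I$, define
\[
J(t)=\{k\ge1:\ t\text{ lies strictly between }\tau_k\text{ and }\tau_{k+1}\},
\qquad N(t)=\sum_{k\in J(t)}\frac1k .
\]

\begin{theorem}[All possible paths]\label{thm:path}
For a sequence $(\tau_k)_{k\ge1}$ in $I$, the following are equivalent:
\begin{enumerate}
\item[(i)] it is the path of a regular population;
\item[(ii)] it is the path of a regular monotone population;
\item[(iii)] $N(t)<\infty$ for almost every $t\in I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Assume (i). For almost every $t$, we have
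$(t-\tau_k)F_k'(t)>0$ for all $k$ simultaneously. Fix such an interior $t$. For
$\Re z>1$ the map $q\mapsto q^z/z$ is $1$-Lipschitz, so the functions
\[
z\longmapsto\frac{F_z(t+h)-F_z(t)}{hz}
\]
are holomorphic and bounded by $L$ there. By Montel's theorem, along some
sequence $h\to0$ they converge to a bounded holomorphic $g$. It is real on the
real axis, and $g(k)=F_k'(t)/k\ne0$ for $k\ge2$. For each $k\ge2$ in $J(t)$, it
changes sign on $(k,k+1)$. Lemma~\ref{lem:blaschke}(a) gives $N(t)<\infty$.

Assume (iii). If $N(t)<\infty$ and $t$ is not one of the $\tau_k$, put
\[
B_t=\operatorname{sgn}(t-\tau_1)\prod_{j\in J(t)}\beta_{j+1/2}.
\]
On the remaining null set put $B_t=0$. The factor $\beta_{j+1/2}(k)$ is negative
exactly when $j<k$. So $B_t(k)$ is nonzero and has the sign of $t-\tau_k$, for
almost every $t$. Proposition~\ref{prop:curves} gives (ii).
\end{proof}

Since $\int_IN(t)\dd t=\sum_k|\tau_{k+1}-\tau_k|/k$, every sequence for which
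this series converges is a path. This covers all monotone sequences and many
divergent ones. For a borderline example, take $I=[\frac12,\frac32]$, $a>0$, and
\[
\tau_k=1+\tfrac12\sin\bigl(k/\log^a(k+2)\bigr).
\]
Almost every level is crossed on the order of $2^j/j^a$ times in
$[2^j,2^{j+1})$. This sequence is therefore a path exactly when $a>1$.

\section{Freely prescribable budgets}

\begin{definition}[Free set]
A nonempty set $\Lambda\subseteq\{2,3,\dots\}$ is \emph{free} for a class of
populations if, for every choice of $\tau_\lambda\in I$ $(\lambda\in\Lambda)$,
some population in the class has $t_\lambda=\tau_\lambda$ for all
$\lambda\in\Lambda$.
\end{definition}

We omit $k=1$ because $A_1$ is affine for an affine population.

\begin{theorem}[The unrestricted threshold]\label{thm:muntz}
A set $\Lambda$ is free for the class of all populations if and only if
$\sum_{\lambda\in\Lambda}1/\lambda<\infty$. When the sum converges, the
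population can be taken regular and monotone, with every $A_k$ a strictly
concave quadratic.
\end{theorem}

\begin{proof}
Prescribe $\underline t$ and $\overline t$ alternately along $\Lambda$. Then
$F_z(\underline t)-F_z(\overline t)$ changes sign between consecutive elements
of $\Lambda$, and Lemma~\ref{lem:blaschke}(a) shows that the sum converges.

Conversely, apply Proposition~\ref{prop:curves} to
\[
B_t=\sum_{\lambda\in\Lambda}2^{-\lambda}\,\frac{t-\tau_\lambda}{|I|}
\prod_{\nu\in\Lambda\setminus\{\lambda\}}\beta_\nu^2 .
\]
For every $k\ge1$, $B_t(k)$ is affine in $t$ with positive slope. For
$k\in\Lambda$ only the term $\lambda=k$ survives, so its zero is $\tau_k$.
\end{proof}

Thus concavity of the \emph{aggregate} curves does not change the free sets. We
show next that concavity of the \emph{individual} responses does.

\section{An exact threshold for affine strata}

The classes in this section are invariant under affine changes of $t$, so we
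rescale to $I=[-1,1]$. For an affine population with nonzero slopes, $F_k$ is
strictly convex when $k\ge2$. The equation $F_k'(\tau)=0$ then implies
$t_k=\tau$, even at an endpoint.

\subsection{Finitely many budgets}

\begin{proposition}[One stratum per budget]\label{prop:finite}
Let $|\Lambda|=n\ge2$. Then $\Lambda$ is free for affine populations with $n$
strata. It is not free for concave populations with $n-1$ strata.
\end{proposition}

\begin{proof}
Let $S\subset\R^n$ consist of the vectors
$\bigl(b(a+b\tau_k)^{k-1}\bigr)_{k\in\Lambda}$ with $0<|b|<\min(a,1-a)$.
Suppose that $0\notin\operatorname{conv}S$. Then some $c\ne0$ has
$c\cdot s\ge0$ on $S$. Dividing by $b$ and letting $b\to0$ from each side gives
$\sum_kc_ka^{k-1}=0$ for all $a\in(0,1)$, which is impossible.

The Fenchel--Bunt theorem \cite[Theorem A.1.3.7]{hul} states that if
$S\subset\R^n$ has at most $n$ connected components, then each point of
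$\operatorname{conv}S$ is a convex combination of $n$ points of $S$. Our $S$ has
at most two components. Use the weights that represent $0$ as the masses of the
corresponding strata $q_t=a+bt$. Then $F_k'(\tau_k)=0$ for all $k\in\Lambda$.

For the second claim, prescribe $0$ at $n-1$ budgets and $1/2$ at the last.
With $n-1$ strata, $\E[\dot q_0q_0^{z-1}]$ is a sum of at most $n-1$ real
exponentials in $z$. It has $n-1$ real zeros, so it vanishes identically. By
convexity $0$ minimizes every $F_k$, contrary to the last prescription.
\end{proof}

\subsection{Infinitely many budgets}

Measure the crowding of $\Lambda$ around one of its points by
\[
\kappa(\lambda)=\sum_{\nu\in\Lambda\setminus\{\lambda\}}
\log^+\frac{\lambda}{2|\nu-\lambda|}.
\]
Put $\Lambda_j=\Lambda\cap[2^j,2^{j+1})$ and
$\kappa_j=\max_{\lambda\in\Lambda_j}\kappa(\lambda)$, with $\kappa_j=0$ if
$\Lambda_j$ is empty.

\begin{theorem}[The affine threshold]\label{thm:affine}
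The following are equivalent:
\begin{enumerate}
\item[(i)] $\Lambda$ is free for affine populations;
\item[(ii)] $\Lambda$ is free for concave populations;
\item[(iii)] $\sum_{j\ge1}2^{-j}\kappa_j<\infty$.
\end{enumerate}
\end{theorem}

The implication from (i) to (ii) is immediate. For the next one, we play two
estimates against each other. A cluster of budgets with a common optimum makes
the temperature derivative very small at nearby budgets. Concavity forces a
minimum amount of curvature, which so small a derivative cannot overcome.

\begin{proof}[Proof that (ii) implies (iii)]
Fix a residue class modulo $3$. For each $j\ge2$ in that class with
$\Lambda_j\neq\emptyset$, \emph{mark} one $\lambda\in\Lambda_j$ attaining
$\kappa_j$. It suffices to show that $\kappa(\lambda)/\lambda$ is summable over
the marked points, and we may assume that there is one. The intervals
$[\lambda/2,3\lambda/2]$ around marked points are disjoint.

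Take a concave population with optimum $1/2$ at the marked budgets and optimum
$0$ at all other budgets of $\Lambda$. Write $q=q_0$ and $b=\dot q_0$.
Convexity of $q_t$ gives $q_t\ge(q+bt)_+$. It also bounds the difference
quotients at $0$ by one. Hence $|b|\le1$ and
\[
F_k'(0)=kg(k),\qquad g(z)=\E[bq^{z-1}].
\]
The function $g$ is holomorphic on $\Re z>1$ and vanishes at every unmarked
point of $\Lambda$. Also $b$ is not almost surely zero, since otherwise $0$
would be optimal at every budget.

By H\"older's inequality,
\[
\omega(x)=-\log\E[|b|q^x]
\]
is concave on $[0,\infty)$. It is finite and nonnegative. So
$\theta(x)=\omega(x)/x$ is nonnegative and nonincreasing. Concavity also gives
$\omega(x)-\omega(x-1)\le\omega(1)$, and therefore
\begin{equation}\label{eq:upper}
\log|g(z)|\le\omega(1)-\omega(\Re z).
\end{equation}

For a lower bound we use the inequality
\[
(q+h)_+^k-q^k-khq^{k-1}\ge(k-1)h^2q^k
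\qquad(0<q<1,\ |h|\le1,\ k\ge2).
\]
If $q+h\ge0$, the left side equals
$h^2\sum_{i=0}^{k-2}(i+1)q^i(q+h)^{k-2-i}$, and the last term suffices. If
$q+h<0$, it equals $q^{k-1}(k|h|-q)\ge(k-1)|h|q^{k-1}$, which also suffices.
At a marked $\lambda$, take $h=b/2$ to get
\[
0\ge F_\lambda(\tfrac12)-F_\lambda(0)
\ge\frac\lambda2g(\lambda)+\frac{\lambda-1}4\E[b^2q^\lambda].
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lower}
|g(\lambda)|\ge\tfrac14\E[b^2q^\lambda]\ge\tfrac14e^{-2\omega(\lambda/2)}.
\end{equation}

Every point of $\Lambda\setminus\{\lambda\}$ in the disc
$|z-\lambda|\le\lambda/2$ is a zero of $g$. Jensen's formula gives
\[
\kappa(\lambda)\le\frac1{2\pi}\int_0^{2\pi}
\log\bigl|g(\lambda+\tfrac\lambda2e^{i\phi})\bigr|\dd\phi-\log|g(\lambda)|.
\]
By concavity, the mean of $\omega(\lambda+\frac\lambda2\cos\phi)$ is at least
$\frac12\omega(\lambda/2)+\frac12\omega(3\lambda/2)$. With
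$C=\omega(1)+\log4$, equations \eqref{eq:upper} and \eqref{eq:lower} now yield
\[
\frac{\kappa(\lambda)}\lambda
\le\frac{C+\frac32\omega(\lambda/2)-\frac12\omega(3\lambda/2)}{\lambda}
=\frac C\lambda+\frac34\bigl[\theta(\lambda/2)-\theta(3\lambda/2)\bigr].
\]
The marked points grow geometrically, so the terms $C/\lambda$ are summable. The
brackets are decrements of $\theta$ over disjoint subintervals of $[2,\infty)$,
so they sum to at most $\theta(2)$.
\end{proof}

For the converse we need perturbations that act on one budget of $\Lambda$ at a
time.

\begin{lemma}[Separating the budgets]\label{lem:dual}
Assume (iii). On some probability space there are a random variable
$x\in(0,1)$ and real random variables $W_\lambda$ $(\lambda\in\Lambda)$ such that
\[
\|W_\lambda\|_2\le\lambda^{-4},\qquad
\E[x^kW_\lambda]=\1\{k=\lambda\}\,\E[x^k]\quad(k\in\Lambda).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:entire} in the appendix provides positive numbers $r_m$ with
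$\sum_m1/r_m<\infty$ and real entire functions
$f_\lambda(z)=\sum_{m\ge1}a_{\lambda,m}z^m$ such that
\begin{equation}\label{eq:entire}
f_\lambda(k)=\1\{k=\lambda\}\quad(k\in\Lambda),\qquad
|a_{\lambda,m}|\le\frac{\lambda^{-4}e^m}{r_1\cdots r_m}.
\end{equation}
Let $U_1,U_2,\dots$ be independent with density $u^2e^{-u}/2$ on $(0,\infty)$,
and put $S_i=2/U_i-1$. Direct integration gives
\[
\E S_i^2=1,\qquad
\E[S_ie^{-sU_i}]=\frac{s}{(1+s)^3}=s\,\E[e^{-sU_i}]\quad(s\ge0).
\]
Define
\[
x=\exp\Bigl(-\sum_{i\ge1}\frac{6U_i}{r_i}\Bigr),\qquad
T_m=\prod_{i=1}^m\frac{r_iS_i}{6}.
\]
The series has finite mean, so $0<x<1$ almost surely. By independence,
$\E[x^kT_m]=k^m\E[x^k]$ and $\|T_m\|_2=6^{-m}r_1\cdots r_m$. Hence
$W_\lambda=\sum_ma_{\lambda,m}T_m$ converges in $L^2$, with norm at most
$\lambda^{-4}\sum_{m\ge1}(e/6)^m\le\lambda^{-4}$. Finally,
$\E[x^kW_\lambda]=f_\lambda(k)\E[x^k]$.
\end{proof}

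\begin{proof}[Proof that (iii) implies (i)]
Fix targets $\tau_k\in[-1,1]$. Add an independent fair sign $\xi$ to the space
of Lemma~\ref{lem:dual}. In this proof $\E$ denotes expectation on that space.
For $u$ in the compact convex set
$\mathcal K=\prod_{\lambda\in\Lambda}[-2\lambda,2\lambda]$, put
\[
W=\sum_\lambda u_\lambda W_\lambda,\qquad V=4+|W|+\xi W\ge4 .
\]
The series converges in $L^2$ uniformly in $u$. So $u\mapsto V$ is continuous
from the product topology to $L^2$.

Consider the affine responses
\[
q_t=x\Bigl(1-\frac{1-\xi t}{V}\Bigr)\in(0,1),
\]
and draw tasks from the probability law with density $V^2/\E V^2$. This weight
gives tasks of small slope a large mass. As a result $W$ can shift the first
derivative of $F_k$ while the nonlinear terms stay bounded.

Specifically, for $k\in\Lambda$ set
\[
D_k=V\Bigl[1-\Bigl(1-\frac{1-\xi\tau_k}{V}\Bigr)^{k-1}\Bigr].
\]
Bernoulli's inequality gives $0\le D_k\le2k$, whatever the value of $u$. We
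have $\dot q_t=x\xi/V$ and $\xi V=W+\xi(4+|W|)$. Since $\xi$ is independent of
$(x,W)$,
\begin{equation}\label{eq:stationary}
\frac{\E V^2}{k}\,F_k'(\tau_k)
=\E[x^k\xi(V-D_k)]
=u_k\,\E[x^k]-\E[x^k\xi D_k].
\end{equation}

Define $\Psi_k(u)=\E[x^k\xi D_k]/\E[x^k]$. The bound on $D_k$ shows that $\Psi$
maps $\mathcal K$ into itself. For each value of $\xi$, $D_k$ is a bounded
continuous function of $V$, so every $\Psi_k$ is continuous. By the
Schauder--Tychonoff theorem, a continuous self-map of a nonempty compact convex
subset of a Hausdorff locally convex space has a fixed point. At a fixed point
of $\Psi$, \eqref{eq:stationary} vanishes for every $k\in\Lambda$. All slopes are
nonzero, so $t_k=\tau_k$.
\end{proof}

\subsection{The two thresholds differ}

Suppose that the points of $\Lambda$ in $[\lambda/2,3\lambda/2]$ are at least
$d$ apart. Then
\[
\kappa(\lambda)\le2\sum_{i\ge1}\log^+\frac{\lambda}{2id}\le\frac\lambda d .
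\]
So the powers of two and the perfect squares above one are free for affine
populations. In particular, the optima recorded at $k=2,4,8,\dots$ can form any
sequence in $I$. The primes are not free for any class, by
Theorem~\ref{thm:muntz}.

Now place $n_j=\lfloor2^j/(j\log^2j)\rfloor$ budgets in $[2^j,2^{j+1})$ for each
$j\ge3$, starting at $2^j$. The reciprocal sum converges for any placement.
\begin{itemize}
\item With spacing $\lfloor2^j/n_j\rfloor$, we have $\kappa_j=O(n_j)$. The set
is free for affine populations.
\item With spacing $1$, we have
$\kappa_j\ge(n_j-1)\log(2^{j-1}/n_j)\sim2^j/(j\log j)$. The set is free for
monotone populations, but not for concave ones.
\end{itemize}

\section{A completion-level realization}

So far the responses have been specified directly. A \emph{softmax task} instead
has finite nonempty sets $C$ and $D$ of accepted and rejected completions, with
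fixed scores $s(y)$. It samples $y$ with probability proportional to
$e^{s(y)/t}$. Each completion can be a single token, so tokenwise and
sequence-level temperature agree.

\begin{theorem}[Exact softmax realization]\label{thm:softmax}
Let $\rho_t(q)$ be positive and continuous on $I\times(0,1)$, with
$\int_0^1\rho_t=1$ for every $t$. Then there is a population of softmax tasks in
which $q_t$ has density $\rho_t$ for every $t\in I$.
\end{theorem}

\begin{proof}
Pass to the log-odds $\log(q_t/p_t)$, whose target density $f_t$ is positive
and continuous on $I\times\R$. We realize half of its mass by softmax tasks,
leave a remainder of the same kind, and iterate.

\emph{Available responses.} The log-odds of softmax tasks form the class
$\mathcal G$ of functions
\[
t\longmapsto\log\sum_{y\in D}e^{s(y)/t}-\log\sum_{y\in C}e^{s(y)/t}.
\]
It is closed under negation, by exchanging $C$ and $D$. It is closed under
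addition, by taking $C\times C'$ and $D\times D'$ with added scores. It contains
$\ell_s(t)=\log(1+e^{s/t})$ for every real $s$. Put
\[
e_s(t)=\partial_s\ell_s(t)=\frac1{2t}\Bigl(1+\tanh\frac s{2t}\Bigr).
\]
All odd Taylor coefficients of $\tanh$ are nonzero. So a finite signed measure
on $I$ that annihilates every $e_s$ also annihilates $t^{-2},t^{-4},\dots$, and
is zero by the Stone--Weierstrass theorem. Thus the $e_s$ span a dense subspace
of $C(I)$.

\emph{Approximating the quantiles.} Let $Q(t,v)$ be the $v$-quantile of $f_t$,
for $v\in[\frac18,\frac78]$. By Scheff\'e's lemma the distribution function is
jointly continuous. Hence so are $Q$ and $\partial_vQ=1/f_t(Q)$.

Approximate finitely many slices $\partial_vQ(\cdot,v)$ from the span of the
$e_s$, and interpolate linearly in $v$. Then integrate in $v$, starting from an
approximation of $Q(\cdot,\frac18)$. This gives finite sums
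$\sum_ic_i(v)e_{s_i}(t)$, with $c_i\in C^1$, that approximate $Q$ uniformly
together with its $v$-derivative. Each such sum is, in the same sense, the limit
of
\[
G(t,v)=\sum_in\bigl[\ell_{s_i+c_i(v)/n}(t)-\ell_{s_i}(t)\bigr]
\]
as the integer $n$ tends to infinity. Here $G(\cdot,v)\in\mathcal G$, with
scores continuous in $v$. Since $f_t(Q)\,\partial_vQ=1$, we can choose $G$ so
that
\begin{equation}\label{eq:room}
f_t(G(t,v))\,\partial_vG(t,v)>\tfrac34
\qquad\text{on }I\times[\tfrac18,\tfrac78].
\end{equation}

\emph{Iteration.} Choose a continuous $\chi:[\frac18,\frac78]\to[0,\frac34]$
that vanishes at both endpoints and has integral $1/2$. Give the tasks
$G(\cdot,v)$ the mass $\chi(v)\dd v$. Their log-odds have density
$\tilde f_t=\chi(v)/\partial_vG(t,v)$ at the point $G(t,v)$, and zero outside
the range of $G(t,\cdot)$. This density is jointly continuous, and
$\tilde f_t<f_t$ by \eqref{eq:room}.

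Thus $2(f_t-\tilde f_t)$ is again a positive, jointly continuous family of
probability densities. Repeat the construction on it. After $m$ steps the
unassigned part of $f_t$ is nonnegative with mass $2^{-m}$, for every $t$. The
resulting countable mixture therefore has exactly the density $f_t$.
\end{proof}

\begin{corollary}
Proposition~\ref{prop:curves} and Theorems~\ref{thm:path} and~\ref{thm:muntz}
remain true with softmax tasks in place of monotone tasks.
\end{corollary}

\begin{proof}
Regularity and the curves $A_k$ depend only on the laws of the $q_t$. Apply
Theorem~\ref{thm:softmax} to the densities in Proposition~\ref{prop:curves}.
\end{proof}

\section{Diagnostics: reversals of measurable size}

An experiment has a largest budget $K$ and a resolution $\varepsilon$. Let
$R(K,\varepsilon)$ be the largest $n$ for which there are a population,
temperatures $s,t\in I$, and budgets $1\le k_0<\dots<k_n\le K$ with
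\[
(-1)^i\bigl[A_{k_i}(s)-A_{k_i}(t)\bigr]\ge\varepsilon\qquad(0\le i\le n).
\]

\begin{theorem}[Sharp reversal count]\label{thm:margin}
Let $K\to\infty$, with $\log(1/\varepsilon)/\log\log K\to\infty$ and
$\log(1/\varepsilon)=K^{o(1)}$. Then
\[
R(K,\varepsilon)=\Bigl(\frac2{\pi^2}+o(1)\Bigr)\log K\,\log\frac1\varepsilon .
\]
Affine populations attain this asymptotic value.
\end{theorem}

\begin{proof}
Write $L=\log K$ and $H=\log(1/\varepsilon)$, and fix $\eta\in(0,1)$.

\emph{Upper bound.} We may assume $n\ge LH/10$. The function $F_z(t)-F_z(s)$ is
bounded by $2$ on $\Re z>0$ and has a zero $x_i\in(k_{i-1},k_i)$ for
$1\le i\le n$. List the logarithms of $k_0,x_1,k_1,\dots,k_n$ as
$y_0<\dots<y_{2n}$. They lie in $[0,L]$. The function
\[
\varphi(u)=-\log\tanh(u/2)=2\sum_{m\text{ odd}}e^{-mu}/m
\]
is positive, decreasing and convex, with $\int_0^\infty\varphi=\pi^2/4$. Apply
Lemma~\ref{lem:blaschke}(b) at each $k_i$, take logarithms, and sum:
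\[
(n+1)(H+\log2)\ge\sum_{m\text{ odd}}\ \sum_{i=0}^{2n-m}\varphi(y_{i+m}-y_i).
\]
For fixed $m$, the gaps $y_{i+m}-y_i$ sum to at most $mL$. If $m\le2\eta n$,
there are at least $M=2(1-\eta)n$ of them. By convexity and monotonicity, the
right side is at least
\[
M\sum_{m\text{ odd},\ m\le2\eta n}\varphi\Bigl(\frac{mL}M\Bigr)
\ge\frac{M^2}{2L}\int_{L/M}^{\eta L}\varphi
=(1-o(1))\,\frac{\pi^2(1-\eta)^2n^2}{2L}.
\]
Since $\eta$ is arbitrary, $n\le(2/\pi^2+o(1))LH$.

\emph{Lower bound.} Put $a=2(1-\eta)H/\pi$ and $\delta=1/L$. For $k\ge0$,
\[
(1+k/a)^{-\delta+ia}
=\frac1{\Gamma(\delta-ia)}\int_0^\infty y^{\delta-ia-1}e^{-y}e^{-ky/a}\dd y.
\]
Take imaginary parts and substitute $q=e^{-y/a}$. This gives a real signed
measure $\sigma$ on $(0,1)$, of total mass zero, with
\[
\int q^k\dd\sigma=(1+k/a)^{-\delta}\sin\bigl(a\log(1+k/a)\bigr).
\]
We have $\Gamma(\delta)\le L=e^{o(H)}$. By Stirling's formula, the total
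variation of $\sigma$ satisfies
\[
\|\sigma\|\le\Gamma(\delta)/|\Gamma(\delta-ia)|=e^{(1-\eta+o(1))H}.
\]
Draw $q_{\overline t}$ and $q_{\underline t}$ independently from the probability
laws $2\sigma^+/\|\sigma\|$ and $2\sigma^-/\|\sigma\|$, and interpolate
affinely.

The phase $a\log(1+k/a)$ increases by at most one when $k$ increases by one. So
it comes within $1/2$ of each odd multiple of $\pi/2$ that it passes. At those
budgets $k\le K$, the difference $A_k(\underline t)-A_k(\overline t)$ alternates
in sign. For large $K$, its magnitude is at least
$1/(e\|\sigma\|)\ge\varepsilon$. The number of reversals is at least
$(a/\pi)\log(K/a)-2=(1-\eta-o(1))\,2LH/\pi^2$.
\end{proof}

\section{Related work and claim boundaries}

\paragraph{Temperature and budget.}
The closest work is \cite{jeong}, from which we take the population model, the
affine strata and the signed-moment viewpoint. Its two-stratum examples show
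that $t_k$ can move in either direction. Papagiannis, Grama and Szpankowski
\cite{papagiannis} obtain a rising temperature from an entropy-constrained
decoding problem and a rule that ties the entropy floor to $k$. Orly, Shem-Ur
and Oz \cite{orly} report that measured task responses are almost always
unimodal. Monotone responses are unimodal, so Theorem~\ref{thm:path} shows that
this property alone excludes no path.

\paragraph{Crossings of pass@$k$ curves.}
Liu \cite{liu} bounds the number of crossings of two pass@$k$ curves by the
number of sign changes in the difference of their distribution functions. He
also constructs any finite number of well-separated crossings. Our results
concern the locations of infinitely many crossings, exact optimizers over a
continuum of temperatures, and a count that holds for all distributions. The
scale $\log K\log(1/\varepsilon)$ is familiar from the numerical rank of Hankel
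matrices \cite{bt}. Complex powers like those in Theorem~\ref{thm:margin} are
standard in the study of Laplace inversion \cite{mp}.

\paragraph{Approximation and interpolation.}
Theorem~\ref{thm:muntz} adapts the usual proof of the M\"untz--Sz\'asz theorem
\cite[Chapter 15]{rudin}, and serves as the baseline for
Theorem~\ref{thm:affine}. For an affine population, $t_k$ minimizes
$\|q_0+t\dot q_0\|_{L^k}$ over $I$. Descloux \cite{descloux} showed that best
$L^k$ approximations converge on finite sets as $k\to\infty$, but may diverge in
general. Theorem~\ref{thm:affine} identifies the sets of integer exponents along
which our one-parameter minimizers are completely arbitrary. Its condition (iii)
is of the type found by Berndtsson \cite{berndtsson} for the linear
interpolation problem of Pavlov, Korevaar and Dixon \cite{kd}; see also
\cite{gaisin}. Lemma~\ref{lem:entire} is a variant of the constructions used
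there. The infinite convolution in Lemma~\ref{lem:dual} comes from
Denjoy--Carleman theory \cite[Section 1.3]{hormander}.

\paragraph{Priority statement.}
We know of no earlier characterization of optimal-temperature paths or of free
sets of budgets. We claim these characterizations, the exact softmax
realization, and the sharp stratum and reversal counts. We do not claim the
function theory behind them.

\section{Limitations and conclusion}

These results describe what the model permits. They do not predict how a
trained network behaves. The infinite constructions use infinitely many task
types, and the softmax vocabularies have no uniform size bound. The monotone and
softmax realizations are separate populations. Theorem~\ref{thm:path} uses
derivative signs almost everywhere, which is weaker than requiring them
everywhere. For affine populations we have characterized the free sets, but
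characterizing entire paths remains open.

The monotone behavior of two affine strata does not survive the addition of a
third. With enough strata, any finite table of best temperatures at budgets
above one can occur. Restrictions appear only when one limits the number of
strata, demands a margin, or considers infinitely many budgets. In the last
case, general populations are limited by a sum of reciprocals, and concave
populations also by the clustering of the budgets.

\appendix
\section{Additional proof details}

\begin{lemma}[Interpolating entire functions]\label{lem:entire}
If $\sum_j2^{-j}\kappa_j<\infty$, there are positive numbers $r_m$ with
$\sum_m1/r_m<\infty$ and entire functions
$f_\lambda(z)=\sum_{m\ge1}a_{\lambda,m}z^m$ with real coefficients that satisfy
\eqref{eq:entire}.
\end{lemma}

\begin{proof}
Split $[2^j,2^{j+1})$ into four equal intervals. If distinct
$\lambda,\nu\in\Lambda$ lie in the same one, then $\nu$ contributes at least
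$\log2$ to $\kappa(\lambda)$. Hence $|\Lambda_j|\le4+6\kappa_j$, and
$\sum_{\nu\in\Lambda}1/\nu<\infty$. Put
\[
w_0(r)=\sum_{\nu\in\Lambda}\log(1+r^2/\nu^2).
\]
The identity
\begin{equation}\label{eq:pi}
\int_0^\infty\log(1+c^2r^2)\,r^{-2}\dd r=\pi c\qquad(c>0)
\end{equation}
gives $\int_0^\infty w_0(r)r^{-2}\dd r<\infty$. Since $w_0$ is increasing,
$\sum_j2^{-j}w_0(2^{j+1})<\infty$.

We claim that
\begin{equation}\label{eq:d}
d(\lambda):=-\sum_{\nu\in\Lambda\setminus\{\lambda\}}\log|1-\lambda^2/\nu^2|
\le\kappa(\lambda)+7w_0(\lambda).
\end{equation}
Write $u=\lambda^2/\nu^2$. If $\nu>2\lambda$, then $u<1/4$ and
$-\log(1-u)\le2\log(1+u)$. If $\nu\le2\lambda$, then $u\ge1/4$ and
$|1-u|\ge|\nu-\lambda|/(2\lambda)$, so
\[
-\log|1-u|\le\log^+\frac\lambda{2|\nu-\lambda|}+\log4
\le\log^+\frac\lambda{2|\nu-\lambda|}+7\log(1+u).
\]
Summing over $\nu$ proves \eqref{eq:d}.

Let $m_j=\lceil\kappa_j+7w_0(2^{j+1})\rceil+2(j+1)$. Then
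$\sum_j2^{-j}m_j<\infty$, and $e^{d(\lambda)-2m_j}\le\lambda^{-4}$ for
$\lambda\in\Lambda_j$. For such $\lambda$, define
\[
f_\lambda(z)=\Bigl(\frac z\lambda\Bigr)^{2m_j}
\prod_{\nu\in\Lambda\setminus\{\lambda\}}\frac{1-z^2/\nu^2}{1-\lambda^2/\nu^2}.
\]
This function is entire, has real coefficients, vanishes at $0$, and takes the
required values on $\Lambda$. On $|z|=r$,
\[
|f_\lambda(z)|\le e^{d(\lambda)-2m_j}\,(er/2^j)^{2m_j}\,e^{w_0(r)}
\le\lambda^{-4}e^{w(r)},
\]
where
\[
w(r)=w_0(r)+\sum_{i\ge1}m_i\log(1+e^2r^2/4^i).
\]
The function $w$ does not depend on $\lambda$. It is continuous and increases
strictly from $0$ to $\infty$. By \eqref{eq:pi},
$\int_0^\infty w(r)r^{-2}\dd r<\infty$. Define $r_m$ by $w(r_m)=m$. Then
\[
\sum_{m\ge1}\frac1{r_m}=\int_0^\infty\lfloor w(r)\rfloor\,r^{-2}\dd r<\infty .
\]
Cauchy's estimate on $|z|=r_m$ gives
$|a_{\lambda,m}|\le\lambda^{-4}e^mr_m^{-m}\le\lambda^{-4}e^m/(r_1\cdots r_m)$.
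\end{proof}

\end{document}
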